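# Approximability of Cost-Driven Task Offloading on Signed Task Graphs with No Large Odd Clique Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-driven offloading places each task on the edge or in the cloud so as to minimize computation plus communication cost. It reduces to a minimum cut when every link has a submodular cost table. For arbitrary nonnegative tables, the best known approximation ratio is $O(\sqrt{\log n})$. We show that $n$ can be replaced by a parameter describing how the non-submodular links are arranged. Call these links odd. If the resulting signed graph has no odd $K_t$ minor, we obtain an $O(\sqrt{\log t})$-approximation in randomized polynomial time, with an exponent independent of $t$. The result covers Min UnCut and Min 2CNF Deletion. Combined with a recent hardness theorem for Min UnCut, it gives a dichotomy: every proper minor-closed class of signed graphs admits a constant factor, while every constant factor is NP-hard on the class of all signed graphs. We also show that, with no odd $K_t$ minor, the linear relaxations for covering odd cycles by edges or by vertices have worst-case integrality gap $\Theta(\log t)$.

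## I. Introduction

An application in an edge-cloud environment consists of tasks that exchange data. The cost of a task depends on where it runs, and the cost of a link depends on where both of its ends run. Guo, Lin, Xu and Li [1] study the minimization of the total cost. They propose a *communication assumption* as the boundary between easy and hard instances: traffic inside the cloud should be no dearer than traffic between the two sides.

An assumption of this kind must hold on every link. It fails, for example, when two tasks compete for a resource and are cheaper to run apart. The experiments in [1] include instances that violate the assumption, but give no guarantee for them. We ask which patterns of violation destroy approximability. For minor-closed classes of patterns, the only obstacle turns out to be a large odd clique minor.

### A. Related Work

Two-processor assignment by minimum cuts goes back to Stone [2], and it extends to all submodular pairwise costs [3]. With arbitrary nonnegative costs, the problem is weighted Min 2CNF Deletion, which contains Min UnCut. Agarwal, Charikar, Makarychev and Makarychev [4] approximate both within $O(\sqrt{\log n})$, building on Arora, Rao and Vazirani [5]. Constant factors were ruled out under the Unique Games Conjecture [6], and a recent preprint proves them NP-hard [7].

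On $K_r$-minor-free graphs, padded decompositions [8] give a constant factor for Min UnCut. The optimal decompositions of Conroy and Filtser [9] give $O(\log r)$. That argument pays for every link between two clusters, so it does not directly handle asymmetric costs. Nor does it apply to odd-minor-free graphs, which can be dense.

Guenin [10] proved that the odd-cycle edge-covering relaxation is integral exactly when there is no odd $K_5$ minor. Exact algorithms for independent set on particular odd-minor-closed classes appear in [11], [12]. Approximation schemes for vertex cover and independent set on odd-minor-free graphs appear in [13], [14]. These schemes sacrifice a small fraction of the graph, which is too expensive when the optimum is far below the total link weight.

### B. Our Contributions

- We approximate offloading with arbitrary nonnegative costs within $O(\sqrt{\log t})$ when there is no odd $K_t$ minor (Theorem 4). Taking $t=n+1$ recovers the ratio of [4]. For Min UnCut on $K_r$-minor-free graphs, the ratio improves from $O(\log r)$ to $O(\sqrt{\log r})$. For Min 2CNF Deletion, we know of no earlier constant factor even on planar graphs.
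- We determine which minor-closed classes of signed graphs admit a constant factor (Theorem 2). The hardness half comes from [7].
- We prove an approximate form of Guenin's theorem for every $t$, with the tight order $\log t$ (Theorem 11).

Several ingredients have precedents. Our decomposition is a polynomially bounded variant of that of Demaine, Hajiaghayi and Kawarabayashi [13]. The relaxation is from [4], and repeated threshold rounding is from [15]. Maxima of randomly shifted distances are used in [9], [16]. Concentration of Gaussian maxima underlies [5] and its exposition [17], and a version depending on local growth appears in [18]. Our main step combines such maxima with a sparse cover, so that the loss depends on the overlap of the cover and not on $n$.

## II. Preliminaries

**The model.** A placement gives each of the $n$ tasks a value $x_v=-1$ (edge) or $x_v=+1$ (cloud).

- A task $v$ has computation costs $(w_v^{edg},w_v^{cld})$.
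- A link $uv$ has costs $(l^1,l^2,l^3,l^4)$ for the placements edge-edge, edge-cloud, cloud-edge and cloud-cloud.

All costs are nonnegative rationals. Tasks may be pinned to one side, as the latency-constrained tasks of [1] are. We remove pinned tasks and add their link costs to the computation costs of their neighbors.

**Definition 1.** For a link, put $\kappa=l^2+l^3-l^1-l^4$. The link is *even* if $\kappa>0$ and *odd* if $\kappa<0$. The *signed task graph* $G=(V,E)$ consists of these links. Its sign $\sigma_e$ is $+1$ on even edges and $-1$ on odd edges.

Thus a link is odd exactly when its table is not submodular. Parallel edges are allowed.

**Signed minors.** A path or cycle is *odd* if it has an odd number of odd edges. A graph with no odd cycle is *balanced*. *Switching* at a vertex reverses the signs of its edges. Minors are obtained by deletion, switching, and contraction of even edges, with loops discarded. The *odd $K_t$* is the complete graph with all edges odd. We assume $t\ge4$ throughout.

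For example, planar signed graphs have no odd $K_5$ minor. A graph with at most $k$ disjoint odd cycles has no odd $K_{3k+3}$ minor, however dense it is.

A *$K_m$-model* consists of $m$ disjoint, connected, pairwise adjacent *branch sets*, with signs ignored. A *separation* $(A,B)$ has $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its order is $|A\cap B|$. In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is its induced graph with each of its adhesion sets made a clique.

**Normal form.** A *literal* $a=(v,\epsilon)$ is true if $x_v=\epsilon$. Its negation is $\bar a=(v,-\epsilon)$. The *double cover* $\tilde G$ has the literals as vertices. For each edge $e=uv$ and each $\epsilon=\pm1$, it has an arc from $(u,\epsilon)$ to $(v,\sigma_e\epsilon)$. Distances in $\tilde G$ will ignore directions.

Subtract the row minima and then the column minima from each link table, and move them into the computation costs. This preserves $\kappa$ and leaves a zero in each row and column. Even links now have $l^1=l^4=0$, odd links have $l^2=l^3=0$, and links with $\kappa=0$ vanish. The total cost becomes

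$$C_0+\sum_a w_a\,[a\text{ true}]+\sum_{(a,b)\in E(\tilde G)}c_{ab}\,[a\text{ true},\ b\text{ false}],\tag{1}$$

with all coefficients nonnegative.

**Known results.** The following hold for a sufficiently large absolute constant $c$.

- **(F1)** [19] A graph of average degree at least $cm\sqrt{\log m}$ has a $K_m$ minor.
- **(F2)** [20], [21] A randomized algorithm, polynomial in $m$ and the size of the graph, finds a $K_m$-model with high probability whenever the graph has a $K_{m^c}$ minor. (The algorithm of [20] returns a model or a structural decomposition with polynomial parameters. By [21], the latter excludes $K_{m^c}$.)
- **(F3)** [22] Suppose $G$ has a $K_m$-model with $m\ge ct\sqrt{\log t}$, but no odd $K_t$ minor. Then for some $X$ with $|X|<8t$, the unique block of $G-X$ meeting all branch sets disjoint from $X$ is balanced.
- **(F4)** [22] Given $A\subseteq V$ and $k$, there are $k$ disjoint odd paths with both ends in $A$, or at most $2k-2$ vertices meet all such paths. One outcome can be found in polynomial time by maximum matching.
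- **(F5)** [9] Given a $K_r$-minor-free graph with edge lengths and a radius $R$, one can construct in polynomial time a family of vertex sets with three properties. Each set has diameter at most $cR$ in the graph's metric. Each vertex lies in at most $r^c$ sets. Each ball of radius $R$ is contained in some set.

The signed forms of (F3) and (F4) follow from the unsigned ones by subdividing every even edge once.

## III. Hardness of Offloading

**Theorem 2.** Let $\mathcal G$ be a minor-closed class of signed graphs. Consider the instances whose signed task graph lies in $\mathcal G$.

1. If $\mathcal G$ omits some signed graph, they admit a constant-factor approximation in randomized polynomial time.
2. Otherwise, by the theorem of [7], approximating them within any constant factor is NP-hard.

*Proof.* Take a signed graph $H\notin\mathcal G$. Replace each even edge by a path of two odd edges, and each odd edge by a path of three. The result has $H$ as a minor and is a subgraph of some odd $K_t$. Hence no member of $\mathcal G$ has an odd $K_t$ minor, and Theorem 4 below applies.

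For part 2, zero computation costs and the table $(1,0,0,1)$ on every link give Min UnCut. The theorem of [7] states that Min UnCut is NP-hard to approximate within every fixed factor. ∎

Approximation is already necessary at $t=5$.

**Proposition 3.** Offloading is NP-hard on planar task graphs, even if $l^4\le l^1,l^2,l^3$ on every link.

*Proof.* Give every task the costs $(0,1)$ and every link the table $(1,0,0,0)$. A placement pays for its cloud tasks and for the links they leave uncovered. The optimum is therefore the vertex cover number, which is NP-hard to compute on planar graphs [23]. ∎

Consequently the assumption as defined in [1], namely $l^4\le l^2,l^3$, does not imply the submodularity claimed there. The stronger condition $l^1,l^4\le l^2,l^3$, which appears in the examples of [1], does imply it.

## IV. Offloading with No Large Odd Clique Minor

**Theorem 4.** There is a randomized polynomial-time algorithm for offloading with nonnegative costs that has the following guarantee. If the signed task graph has no odd $K_t$ minor, then with high probability it returns a placement of cost $O(\sqrt{\log t})$ times the optimum. The algorithm need not know $t$, and the exponent of its running time is an absolute constant. The relaxation (2) below has integrality gap $O(\sqrt{\log t})$ on these instances.

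Subsection A reduces the theorem to sampling a suitable Lipschitz function. Subsections B and C describe the graph and its metric, and Subsection D constructs the function.

### A. Relaxation and Rounding

Take a unit vector $z_0$ and a unit vector $z_a$ for each literal, with $z_{\bar a}=-z_a$. Require squared Euclidean distance to satisfy the triangle inequality on these vectors and $-z_0$. Put

$$p_a=\langle z_0,z_a\rangle,\qquad \delta_{ab}=\tfrac12\|z_a-z_b\|^2.$$

The semidefinite relaxation minimizes

$$C_0+\sum_a w_a\frac{1+p_a}{2}+\sum_{(a,b)}c_{ab}\frac{\delta_{ab}+p_a-p_b}{4}.\tag{2}$$

Setting $z_a=z_0$ for true literals recovers (1). The triangle inequalities give

$$\delta_{ab}+p_a-p_b=\langle z_0+z_a,z_0-z_b\rangle\ge0.$$

We suppress numerical precision. The program is strictly feasible and can be solved to an additive error far below the least positive coefficient.

The two arcs over an edge $e$ have the same value of $\delta$, which we take as the length of $e$. A path from $a$ to $b$ in $\tilde G$ has length at least $\frac12\|z_a-z_b\|^2$. An odd cycle lifts to a path from some $a$ to $\bar a$, so **every odd cycle has length at least 2**.

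Given edge lengths $\delta$, call a random function $\phi$ from the literals to $[-\Delta,\Delta]$ *$\Delta$-spreading* if:

- (S1) $\phi(\bar a)=-\phi(a)$ always;
- (S2) $|\phi(a)-\phi(b)|\le\delta_{ab}$ always, on every arc of $\tilde G$;
- (S3) $\Pr[\phi(a)=\Delta]\ge1/20$ for every literal $a$.

Condition (S2) is required for every outcome, not merely in expectation. This is what lets us handle asymmetric costs.

**Lemma 5.** Suppose $p_{\bar a}=-p_a$, and $\delta_{ab}+p_a-p_b\ge0$ on every arc. Given samples of a $\Delta$-spreading function with $\Delta\le1/4$, we can sample a placement such that every arc satisfies

$$\Pr[a\text{ true},\ b\text{ false}]\le 40\,(\delta_{ab}+p_a-p_b)/\Delta .$$

Moreover, every literal with $p_a\le-1/2$ is false.

*Proof.* Proceed in independent rounds. In each round, sample $\phi$ and a uniform $\tau\in(0,\Delta)$, and put $\psi=p+\phi$. Make every undecided literal with $\psi(a)>\tau$ true, and its negation false. This is consistent by (S1).

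Each task has a literal with $p_a\ge0$. By (S3), the task is decided in a given round with probability at least $1/20$. So $O(\log n)$ rounds suffice with high probability.

Suppose $a$ ends true and $b$ ends false. In the first round that decides either of them, we must have

$$\psi(a)>\tau\ge\psi(b)\quad\text{or}\quad\psi(a)\ge-\tau>\psi(b).$$

By (S2), $\psi(a)-\psi(b)\le\delta_{ab}+p_a-p_b$. The displayed event thus has probability at most $2(\delta_{ab}+p_a-p_b)/\Delta$ per round. The expected number of rounds that begin with both literals undecided is at most 20, which gives the bound.

Finally, $p_a\le-1/2$ implies $\psi(a)<-\tau$ in the first round. ∎

A literal with $p_a>-1/2$ contributes at least $w_a/4$ to (2). Hence the expected cost of this placement is at most $160/\Delta$ times the value of (2). It remains to achieve $\Delta=\Omega(1/\sqrt{\log t})$.

### B. Decomposing the Task Graph

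We first need an algorithmic form of (F3). Its proof follows the method of [22].

**Lemma 6.** There is $\theta=t^{O(1)}$, with $\theta>64t+2$, for which the following holds. Given a $K_\theta$-model in a signed graph $G$ with no odd $K_t$ minor, we can find in randomized polynomial time a set $X$ with $|X|\le32t$ and a balanced block of $G-X$ that meets more than $32t+1$ branch sets.

*Proof.* Choose a spanning tree in each branch set and one connecting edge for each pair of branch sets. Switch so that all tree edges are even. Then switch whole trees until at least half of the connecting edges are even.

Let $m=100ct^2$. Apply (F1) and (F2) to the graph of even connecting edges. For a suitable $\theta$, this gives a $K_m$-model whose trees $T_1,\dots,T_m$ and connecting edges are all even. Its branch sets are unions of the original ones.

Choose $a_i\in T_i$ so that no component of $T_i-a_i$ is incident with more than half of the $m-1$ connecting edges at $T_i$. Put $A=\{a_1,\dots,a_m\}$.

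For any $X$ with $|X|\le32t$, say that $a_i$ *survives* if $T_i$ avoids $X$. We claim that the survivors lie in one block of $G-X$. Let $a_i,a_j$ survive, and delete one further vertex $w\ne a_i,a_j$. If $w\notin T_i\cup T_j$, they remain connected. If, say, $w\in T_i$, then $a_i$ still reaches at least $(m-1)/2>32t$ connecting edges. One of these leads to an intact tree, and from there to $a_j$. This proves the claim.

By (F3), this block is balanced for some $X_0$ with $|X_0|<8t$. The model joins any two survivors by an even path, so all paths between them in $G-X_0$ are even. Every odd path with ends in $A$ therefore meets $X_0$ or ends at one of fewer than $8t$ non-survivors. So there are fewer than $16t$ disjoint such paths.

Now (F4) finds a set $X$ of at most $32t$ vertices meeting all of them. In a 2-connected graph with an odd cycle, any two vertices are joined by an odd path. Hence the block of $G-X$ containing the survivors is balanced. It meets at least $m-32t>32t+1$ original branch sets. ∎

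The next lemma is a rooted form of an argument of Robertson and Seymour [24]. We include the proof to show that it is algorithmic.

**Lemma 7.** Let $Z$ be a set of $z$ vertices in a graph $J$. Let $M_1,\dots,M_m$ be disjoint nonempty vertex sets, with $m\ge2z$. Suppose that:

1. each $M_i$ avoiding $Z$ is connected and adjacent to every other $M_j$;
2. if $M_i$ meets $Z$, then each of its components meets $Z$;
3. no separation $(A,B)$ of order less than $z$ has $Z\subseteq A$ and some $M_i\subseteq B\setminus A$.

Then we can find in polynomial time a $K_z$-model *rooted at $Z$*, meaning that each branch set contains one vertex of $Z$.

*Proof.* Use induction on $|V(J)|$. Suppose first that a separation as in condition 3 has order exactly $z$ and satisfies $A\ne Z$. The hypotheses pass to $J[B]$, with root set $A\cap B$ and sets $M_j\cap B$. Apply induction there. Extend the resulting model to $Z$ along $z$ disjoint paths in $J[A]$, which exist by Menger's theorem.

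Otherwise, contracting an edge that is not inside $Z$ preserves condition 3. Unless the edge joins two different sets $M_i$, the contraction preserves conditions 1 and 2 as well, and induction applies.

We may thus assume that every edge not inside $Z$ joins two different sets. Each non-isolated vertex outside $Z$ is then a singleton set $M_i$. The sets avoiding $Z$ form a clique $Q$ of at least $m-z\ge z$ vertices. By condition 3 and König's theorem, $Z$ can be matched into $Q$. The matching edges are the required branch sets.

Every step uses only minimum cuts and matchings. ∎

In a rooted tree decomposition, let $S_i$ be the adhesion set between node $i$ and its parent. It is empty at the root.

**Lemma 8.** Let $G$ have no odd $K_t$ minor. For some $r=t^{O(1)}$, we can find in randomized polynomial time a rooted tree decomposition in which every node $i$ is of one of two kinds.

- *Ordinary:* its torso has no $K_r$ minor.
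- *Special:* its bag is a disjoint union $X_i\cup B_i$, where $S_i\subseteq X_i$, $|X_i|\le r-2$, and $G[B_i]$ is balanced. Each adhesion set with a child contains at most one vertex of $B_i$.

*Proof.* We recursively decompose an induced subgraph $G_0$ with a boundary set $S$, where $|S|<\theta$. Initially $G_0=G$ and $S=\emptyset$. If $G_0$ has at most $\theta$ vertices, use one ordinary bag. Otherwise enlarge $S$ to a set $S'$ of exactly $\theta$ vertices.

It suffices to find a bag containing $S'$ such that each component $Y$ left after deleting it has fewer than $\theta$ neighbors. We then recurse on $G_0[Y\cup N(Y)]$ with boundary $N(Y)$. Every bag introduces a new vertex, so there are at most $n$ nodes.

Start with $J=G_0$, ignoring signs, and maintain two invariants:

- $S'\subseteq V(J)\subseteq V(G_0)$, and $J$ is a minor of $G_0$ in which each vertex belongs to its own branch set.
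- The neighborhood of each component of $G_0-V(J)$ is a clique of $J$ with fewer than $\theta$ vertices.

Use (F2) to look for a $K_{2\theta}$-model in $J$. If none is found, take $V(J)$ as an ordinary bag. Its torso is a subgraph of $J$ with a clique added on $S$. With high probability, it has no clique minor of order $(2\theta)^c+\theta$.

If a model is found, compute a minimum-order separation $(A,B)$ of $J$ with $S'\subseteq A$ and some branch set inside $B\setminus A$. Its order is at most $\theta$, as witnessed by $(S',V(J))$.

*Case 1: the order is less than $\theta$.* By minimality, Lemma 7 applies to $J[B]$, with root set $A\cap B$ and the branch sets restricted to $B$. Replace $J$ by $J[A]$ with a clique added on $A\cap B$. The rooted model preserves the first invariant. The second is preserved because every clique of $J$ lies in $A$ or in $B$. The graph $J$ has lost a vertex, and we repeat the search.

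*Case 2: the order is $\theta$.* Lemma 7 gives a $K_\theta$-model rooted at $S'$ in $J$, and hence in $G_0$. Apply Lemma 6 in $G_0$ to obtain $X$ and a balanced block $B^*$. Take the special bag with

$$X_i=X\cup S',\qquad B_i=V(B^*)\setminus S'.$$

Let $Y$ be a component of $G_0-X-V(B^*)$. It has at most one neighbor in $B^*$, so $|N(Y)|\le32t+1$. It contains no whole branch set, since otherwise every branch set meeting $B^*$ would meet $N(Y)$. Therefore the branch set of each root in $Y$ meets $N(Y)$, and $|Y\cap S'|\le32t+1$.

Each component of $Y-S'$ thus has at most $64t+2<\theta$ neighbors, of which at most one lies in $B_i$.

Finally, take $r=(2\theta)^c+2\theta$. ∎

### C. Covering the Metric

A balanced graph can carry any metric, so (F5) fails for odd-minor-free graphs. The next lemma shows that the failure can be confined to a balanced region.

**Lemma 9.** Put $R=1/(1100c)$. Suppose $G$ has no odd $K_t$ minor, its edge lengths lie in $[0,R]$, and its odd cycles have length at least 2. In randomized polynomial time, we can find $W\subseteq V$ and a family of clusters such that:

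1. the vertices within distance $R$ of $W$ induce a balanced graph;
2. each cluster has diameter at most $1/100$ in the metric $d_G$, and each vertex lies in at most $\mu=t^{O(1)}$ clusters;
3. for each $u\notin W$, the ball of radius $R$ around $u$ lies in some cluster.

*Proof.* Take the decomposition of Lemma 8. Let $V_i$ be the union of the bags at and below node $i$. For each special node put

$$D_i=\{b\in B_i: d_G(b,X_i)>5R\}.$$

Let $W$ consist of the vertices within distance $R$ of some $D_i$.

*Property 1.* Let $N_i$ consist of the vertices within distance $2R$ of $D_i$. It suffices to show that $\bigcup_iN_i$ induces a balanced graph.

Consider two special nodes $i\ne j$, named so that $j$ is not an ancestor of $i$. Every path from $D_j$ to $D_i$ meets $S_j\subseteq X_j$, and so is longer than $5R$. Hence $N_i$ and $N_j$ are disjoint and nonadjacent.

Each $N_i$ is contained in $V_i\setminus X_i$. A cycle in $G[N_i]$ that lies in $B_i$ is even. Any other cycle in $G[N_i]$ lies in $Y\cup\{b\}$, where $Y$ is a component of $G[V_i]-X_i-B_i$ and $b$ is its only neighbor in $B_i$. Paths of length at most $2R$ from $D_i$ enter $Y$ through $b$. So every vertex of this cycle is within distance $2R$ of $b$.

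If the cycle were odd, one of its edges would form an odd closed walk together with fixed shortest paths from its ends to $b$. This walk would have length at most $5R<2$, which is impossible.

*Property 2.* Define an unsigned graph $G'$ on $V$. At each ordinary node, include the edges of the torso. At each special node, include all pairs in the bag that have an end in $X_i$.

All adhesion sets are cliques in these pieces, so $G'$ is their clique-sum. No piece has a $K_r$ minor, since a special piece has treewidth at most $|X_i|$. Thus $G'$ has no $K_r$ minor.

Give each edge $uv$ of $G'$ the length $d_G(u,v)$, discarding it if this is infinite. Then $d_G\le d_{G'}$. Apply (F5) to $G'$ with radius $11R$. The resulting clusters satisfy property 2.

*Property 3.* We first prove an auxiliary statement.

$(*)$ Let $Q$ be a shortest path of $G$ that lies in $V_j$ and meets the bag of $j$ only in its last vertex. Then its ends have the same distance in $G'$ as in $G$.

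Use induction from the leaves. If $Q$ is nontrivial, it lies in $V_k$ for a child $k$ of $j$ and ends in $S_k$. Split it at its first vertex in the bag of $k$. Induction handles the first part. If $k$ is special, the ends of the second part are equal or adjacent in $G'$, because $S_k\subseteq X_k$. If $k$ is ordinary, consecutive bag vertices along the second part are adjacent in the torso. This proves $(*)$.

Now let $u\notin W$, and let $P$ be a shortest path from $u$ to $v$ of length at most $R$. Let $i$ be the highest node whose bag meets $P$. Let $u'$ and $v'$ be the first and last vertices of $P$ in that bag. By $(*)$, the distances from $u$ to $u'$ and from $v$ to $v'$ are preserved in $G'$.

If $i$ is ordinary, the distance from $u'$ to $v'$ is preserved too. If $i$ is special, then $u'\notin D_i$, because $u\notin W$. So some $x\in X_i$ is within distance $5R$ of $u'$, and going through $x$ adds at most $10R$.

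In both cases $d_{G'}(u,v)\le11R$. Property 3 follows from (F5). ∎

### D. Constructing the Spreading Function

Write $[y]_L$ for $y$ clipped to the interval $[-L,L]$.

**Lemma 10.** Let $G$ have no odd $K_t$ minor. After randomized polynomial-time preprocessing, we can sample in polynomial time a $\Delta$-spreading function with $\Delta\le1/4$ and

1. $\Delta=\Omega(1/\sqrt{\log t})$, if the lengths come from a feasible solution of (2);
2. $\Delta=\Omega(1/\log t)$, for any lengths under which every odd cycle has length at least 2.

*Proof.* We will have $\Delta\le R/2$, so (S2) is automatic on edges longer than $R$. Delete those edges and apply Lemma 9. Let $d$ be the path metric of the remaining double cover. Then $d(a,\bar a)\ge2$ for every literal $a$.

*The balanced region.* By property 1, there are signs $\chi_v$ on the vertices within distance $R$ of $W$ such that $\chi_u=\sigma_e\chi_v$ on every edge $e=uv$ between them. On these vertices put

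$$\phi_1(v,\epsilon)=\epsilon\chi_v\,\bigl(R-d_G(v,W)\bigr),$$

and put $\phi_1=0$ elsewhere. This function satisfies (S1) and (S2), and $|\phi_1|=R$ over $W$.

*Lifting the clusters.* Choose a vertex in each cluster $C$. For each of its two literals $\gamma$, form the *lifted cluster* with center $\gamma$, consisting of the literals over $C$ within distance $1/100$ of $\gamma$. Each literal over $C$ lies in exactly one of the two lifts, and its negation lies in the other.

Every literal therefore lies in at most $\mu$ lifted clusters. The two lifts of a cluster are more than $R$ apart. So if $a$ lies over $V\setminus W$, its ball of radius $R$ is contained in one lifted cluster.

*A Lipschitz maximum.* Fix $L\ge1$ and put $\lambda=2L/R$. Given a number $\xi_K$ for each lifted cluster $K$, define

$$f(a)=\max_K\Bigl\{[\xi_K]_L+\lambda\min\bigl(R,\,d(a,K^c)\bigr)\Bigr\},\tag{3}$$

where $K^c$ is the set of literals outside $K$. As a maximum of $\lambda$-Lipschitz functions, $f$ is $\lambda$-Lipschitz.

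Suppose $a$ lies over $V\setminus W$. The cluster containing its ball contributes at least $-L+\lambda R=L$ to (3). A cluster not containing $a$ contributes at most $L$. So **the maximum may be restricted to the at most $\mu$ clusters containing $a$**.

In each part of the lemma, we now construct a random $2\lambda$-Lipschitz function $\Phi$ with $\Phi(\bar a)=-\Phi(a)$ and

$$\Pr\bigl[\,|\Phi(a)|\ge1/2\,\bigr]\ge1/5\qquad\text{for all $a$ over }V\setminus W.\tag{4}$$

*Part 1.* Take $L=\sqrt{2\ln(100\mu)}$. Let $z_K$ be the vector of the center of $K$. For a standard Gaussian vector $g$, let $f_g$ be (3) with $\xi_K=\langle g,z_K\rangle$.

Fix $a$ over $V\setminus W$, and consider the error

$$e_a(g)=f_g(a)-\langle g,z_a\rangle.$$

This is a continuous piecewise linear function of $g$. Almost everywhere, its gradient has one of two forms.

- It equals $z_K-z_a$ for some $K$ containing $a$. Its squared norm is then at most twice the distance from $a$ to the center of $K$, hence at most $0.02$.
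- It equals $-z_a$, because a projection belonging to a cluster containing $a$ is clipped. This has probability at most $2\mu e^{-L^2/2}=0.02$.

The Gaussian Poincaré inequality gives

$$\operatorname{Var}(e_a)\le\mathbb E\|\nabla e_a\|^2\le0.04 .$$

The mean of $e_a$ may be large, so we cancel it with an independent copy $g'$. Define

$$\Phi(a)=\tfrac12\bigl(f_g(a)-f_{g'}(a)-f_g(\bar a)+f_{g'}(\bar a)\bigr).$$

This function is $2\lambda$-Lipschitz and changes sign under negation. Also $\Phi(a)=\langle g-g',z_a\rangle+\eta$, where

$$\eta=\tfrac12\bigl(e_a(g)-e_a(g')\bigr)-\tfrac12\bigl(e_{\bar a}(g)-e_{\bar a}(g')\bigr).$$

Each difference in parentheses has second moment at most $0.08$. Hence $\mathbb E\eta^2\le0.08$, and $\Pr[|\eta|\ge1]\le0.08$.

The term $\langle g-g',z_a\rangle$ is a centered Gaussian of variance 2. Its absolute value exceeds $3/2$ with probability greater than $0.28$. This proves (4).

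*Part 2.* Take $L=\ln(100\mu)$, and let the $\xi_K$ be independent standard Gumbel variables. Put $\Phi(a)=\frac12(f(a)-f(\bar a))$.

Fix $a$ over $V\setminus W$. No lifted cluster contains both $a$ and $\bar a$. Without clipping, the two restricted maxima would be independent shifted Gumbel variables. Their difference would be a shifted logistic variable, whose density is at most $1/4$. It would have absolute value at least 1 with probability at least $1/2$.

One of the at most $2\mu$ relevant variables is clipped with probability at most $4\mu e^{-L}=0.04$. This proves (4).

*Combining the functions.* In either part, put

$$\Delta=\frac1{4\lambda}=\frac R{8L}.$$

Choose $\phi_1$ or $\Phi/(2\lambda)$ with equal probability. Clip it to $[-\Delta,\Delta]$, and multiply it by a uniformly random sign. Conditions (S1) and (S2) are preserved. A literal over $W$ receives the value $\Delta$ with probability at least $1/4$. By (4), any other literal receives it with probability at least $\frac12\cdot\frac15\cdot\frac12=\frac1{20}$.

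Since $\mu=t^{O(1)}$, the value of $\Delta$ is as claimed. ∎

*Proof of Theorem 4.* Solve (2), and apply Lemma 10(1) and Lemma 5. Provided the preprocessing succeeds, the expected cost is $O(\sqrt{\log t})$ times the value of (2). This bounds the integrality gap. Repeating the procedure and keeping the cheapest placement gives the guarantee with high probability.

Every step is polynomial in $t$ and the input size. If $t$ is unknown, try every value from 4 to $n+4$, stop each run at its polynomial time bound, and keep the cheapest placement found. ∎

## V. The Linear Relaxation

Give the edges of a signed graph nonnegative weights, and ask for a minimum-weight set of edges meeting all odd cycles. The linear relaxation assigns values $y\ge0$ whose sum on every odd cycle is at least 1. The vertex version is defined in the same way.

**Theorem 11.** On signed graphs with no odd $K_t$ minor, the worst-case integrality gap of each of these two relaxations is $\Theta(\log t)$ as $t\to\infty$.

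*Proof.* *Edges.* Use the lengths $\delta_e=2y_e$. Apply Lemma 10(2), and then Lemma 5 with $p=0$. An edge $e=uv$ has $x_u\ne\sigma_ex_v$ with probability $O(y_e\log t)$. These edges meet every odd cycle.

*Vertices.* Use the lengths $\delta_{uv}=y_u+y_v$ and Lemma 10(2). In each round, sample $\phi$ and a uniform $\tau\in(0,\Delta)$. For each undecided vertex $v$, let $a$ be a literal of $v$ with $\phi(a)\ge0$.

- If $\phi(a)>\tau+y_v$, make $a$ true.
- If $|\phi(a)-\tau|\le y_v$, delete $v$.
- Otherwise leave $v$ undecided.

In each round, $v$ is decided with probability at least $1/20$ and deleted with probability at most $2y_v/\Delta$. So it is eventually deleted with probability $O(y_v\log t)$.

Suppose a literal of $u$ becomes true, and $b$ is an adjacent literal of an undecided vertex $v$. By (S2), $\phi(b)>\tau-y_v$. In that same round, either $v$ is deleted or $b$ becomes true. Every remaining edge thus satisfies $x_u=\sigma_ex_v$, and the remaining graph is balanced.

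*Lower bound.* Take a 20-regular graph with $n<t$ vertices and girth $h=\Omega(\log t)$ [25]. Sign its $m=10n$ edges independently and uniformly. By Hoeffding's inequality, a fixed placement violates fewer than $m/4$ edges with probability at most $e^{-m/8}$.

Since $2^ne^{-m/8}<1$, some signing requires the deletion of at least $m/4$ edges, and hence of at least $m/80$ vertices. The constant value $1/h$ is feasible in both relaxations. With unit weights, both gaps are $\Omega(\log t)$. ∎

## VI. Conclusion

Two-site offloading with nonnegative costs can be approximated without any communication assumption. The ratio is $O(\sqrt{\log t})$ when the signed task graph has no odd $K_t$ minor, whatever its size and however asymmetric its costs. Given the hardness theorem of [7], large odd clique minors are the only obstacle to a constant factor on minor-closed classes.

The results are theoretical, and the absolute constants are large. We have not shown that $\sqrt{\log t}$ is optimal, although a polynomial-time algorithm with an asymptotically smaller ratio for all $t$ would improve on [4]. Whether each fixed $t$ admits an approximation scheme is left open.
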